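\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\BigO}{\mathcal{O}}
\newcommand{\RN}{\mathrm{RN}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bs}[1]{\overline{#1}}

\begin{document}

\title{Closed Forms for the Rounding Error of Neural Networks using Finite Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Closed Forms for the Rounding Error of Neural Networks}
\institute{}
\maketitle

\begin{abstract}
Neural networks are analysed over the reals but run in floating-point arithmetic. We show that, barring underflow and overflow, the resulting error has an exact closed form. For every ReLU network, and every loop-free algorithm built from additions, comparisons and multiplications by rational constants, the worst-case error at precision $p$ is a rational function of $u=2^{-p}$ for all large $p$ in each of finitely many residue classes. Moments of the error and misclassification probabilities are polynomials in $p$ whose coefficients are such functions. All these formulas are computable, and so are worst-case inputs whenever they exist. The proofs rest on a description of the extreme points of the words of a given length accepted by a finite automaton.
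\end{abstract}

\section{Introduction}

Deep neural networks (DNN) are designed, and mostly verified, as functions over the reals. They are executed in floating-point arithmetic, at a precision chosen during deployment, and the rounding errors can invalidate a proof of robustness \cite{JiaR}. S\"alzer, Alsmann, Bruse and Lange \cite{SABL} capture the real-valued behaviour of a ReLU network by a B\"uchi automaton. They close by asking how precision can be traded for efficiency, and for which analysis tasks automata are better than other techniques. We study a task that joins the two questions: determining exactly what a network loses when it is run with $p$ bits, as a function of $p$.

Numerical analysts ask this of every algorithm, and answer with a bound in terms of the \emph{unit roundoff} $u=2^{-p}$. Exact worst cases are known in special situations, such as the relative error $u/(1+u)$ of one addition \cite{JR}. The usual method is to prove an upper bound by case analysis and then to search for a family of inputs, parametrised by $p$, that comes close to it. Nothing guarantees that the two meet, or that the true worst case follows a formula at all. Even for the addition of two double-word numbers, a published bound turned out to be wrong \cite{JMP,ZA}.

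We prove that a formula always exists and can be computed. Its shape is already visible in a single weight. Multiplying a floating-point number by the rounded constant $1/3$ has worst-case relative error exactly
\begin{equation}\label{eq:third}
\frac{4u}{3+4u}\quad\text{for odd } p\ge 3,
\qquad
\frac{4u}{3+8u}\quad\text{for even } p\ge 4,
\end{equation}
attained at the inputs $\frac34+u$ and $\frac34+2u$, respectively. Our results apply to ReLU networks and, more generally, to loop-free programs with additions, comparisons and multiplications by rational constants. These include compensated summation, multi-word addition and rational linear transforms of any fixed size. As usual in rounding error analysis, the exponent range is unbounded.

\begin{itemize}
\item \emph{Worst case} (Thm.~\ref{thm:worst}). For all large $p$ in each residue class modulo some period, the worst-case error is infinite or is one fixed rational function of $u$ with rational coefficients. If it is attained, then it is attained at inputs that are fixed Laurent polynomials in $u$. The theorem covers every supremum of a ratio of affine terms over a first-order definable set. Hence it also gives formulas for backward errors and robustness radii.
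\item \emph{Average case} (Thm.~\ref{thm:average}). For inputs drawn uniformly from a rational polytope, each moment of the error and the probability of a changed classification have the form $\sum_j R_j(u)\,p^j$ with rational functions $R_j$, again for large $p$ in each residue class. No statistical model of rounding is assumed.
\end{itemize}

The restriction to multiplications by constants is needed. With one squaring, Thm.~\ref{thm:worst} fails. For the relative error of one product of two variables, the existence of such a formula is equivalent to the finiteness of the set of Fermat primes (Prop.~\ref{prop:limits}).

The method has two steps. We write floating-point numbers in base $2^p$, where they have at most two non-zero digits, and let an automaton read these digits in parallel. Rounding becomes a synchronous operation, and the precision becomes the length of the word. We then show that, among the accepted words of one length, those which are extreme in the sense of convexity are periodic except near their ends. Their values are affine functions of $2^p$.

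Sect.~\ref{sec:prelim} fixes the definitions and Sect.~\ref{sec:translation} builds the automata. Sect.~\ref{sec:closed} contains the main contribution, the extraction of closed forms. Sect.~\ref{sec:use} gives applications and limits, and Sect.~\ref{sec:outlook} lists open questions. Proofs of the auxiliary lemmas are in App.~\ref{sec:proofs}.

\paragraph*{Related work.}
Jeannerod and Rump \cite{JR} determine optimal error bounds for single operations, and Lange and Rump \cite{LR} prove sharp bounds for summation. Jeannerod et al.\ \cite{JLMP} compute with \emph{symbolic floating-point numbers}, which depend on the precision, in order to check given families of bad inputs. Thm.~\ref{thm:worst} shows that, for our programs, families of this kind contain exact worst cases whenever there are any. On the side of upper bounds, Muller and Salvy \cite{MS} use computer algebra on a relaxed model of rounding. Zhang and Aiken \cite{ZA} verify networks of additions through an abstraction that is sound but incomplete, and obtain bounds tight to the nearest bit in several cases. Probabilistic analyses typically treat rounding errors as random variables \cite{HM}. To our knowledge, none of these works shows that exact formulas exist for a general class of algorithms.

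Alsmann, Lange and S\"alzer \cite{ALS} extend the approach of \cite{SABL} to a given finite number format, in order to decide reachability. They identify the alignment of significands as the obstacle in floating-point arithmetic, and their construction keeps the exponent width constant. Existential arithmetic with variable powers of two is decidable in NP \cite{CMS}. Decision procedures can test a proposed bound, whereas our concern is whether an exact one exists.

Closed forms are known for integer hulls and Presburger sets that depend on one parameter \cite{CW,BGW}. Those settings do not include the variable powers of two that occur in floating-point numbers. Finkel and Leroux \cite{FL} compute the convex hull of a whole regular set of integer vectors, while we need a uniform description of the hull for each word length. We use three standard tools: carry automata \cite{WB}, test points for real quantifiers \cite{FR,PVV}, and lattice-point counting in parametric polytopes \cite{CL,Woods}.

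\section{Preliminaries}
\label{sec:prelim}

Throughout, $p\ge2$ is the precision, $u=2^{-p}$ and $t=2^p$. A statement holds \emph{for large $p$} if it holds for all $p\ge p_0$, with $p_0$ computable from the data. It holds \emph{on residue classes} if, for some computable $P$, it holds for large $p$ in each class modulo $P$ separately. A rational function in $\Q(u)$ has constant sign for large $p$. For a polynomial with integer coefficients of at most $b$ bits, this is so for all $p>b+1$.

\subsubsection*{Floating-point numbers.}
The set of \emph{floats} is
\[
\F_p=\{M\cdot 2^e \mid M,e\in\Z,\ |M|<2^p\}.
\]
It is a closed subset of $\R$. If $h$ is an integer power of two, then the floats in $[h,2h]$ are the multiples of $2uh$. The map $\RN\colon\R\to\F_p$ rounds to the nearest float, with ties going to the even multiple.

\subsubsection*{DNN and programs.}
A \emph{program} $N$ has $m$ input variables, some designated output variables, and a finite list of assignments to fresh variables, each of one of the forms
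\[
z:=c,\qquad z:=c\cdot x+y,\qquad z:=\text{if } x>x' \text{ then } y \text{ else } y',
\]
where $c\in\Q$. We write $N(\bs x)$ for its output in real arithmetic. For $\bs x\in\F_p^m$, we write $N_p(\bs x)$ for the output obtained by replacing each constant $c$ with $\RN(c)$ and rounding the result of each assignment. The size $\|N\|$ is the length of its description, with constants in binary.

The second form is a fused multiply-add. Taking $c=\pm1$ or $y=0$ gives ordinary addition, subtraction and multiplication by a constant. The third form gives ReLU, step functions and max-pooling. Thus a DNN with rational weights and these activations is a program, once an order of evaluation is fixed.

\subsubsection*{Formulas and problems.}
We use \emph{real variables}, ranging over $\R$, and \emph{float variables}, ranging over $\F_p$. A \emph{term} is an expression $c_0+\sum_i c_ix_i$ with $c_i\in\Q(u)$. \emph{Formulas} are built from comparisons of terms by Boolean operations and quantifiers of both sorts. For large $p$, a formula $\varphi$ with $d$ free variables defines a set $X_p(\varphi)\subseteq\R^d$. When we speak of the \emph{length} of a formula or term, its coefficients are in $\Z[u]$, with integers in binary and exponents of $u$ in unary.

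A \emph{problem} consists of a formula $\varphi$ and terms $\alpha,\beta$ in its free variables, where $\beta>0$ is a conjunct of $\varphi$. Its \emph{value} is
\[
E(p)=\sup\{\alpha(\bs x)/\beta(\bs x)\mid \bs x\in X_p(\varphi)\}\ \in\ \R\cup\{\pm\infty\}.
\]

\begin{definition}
A \emph{closed form} for a problem consists of a threshold $p_0$, a period $P$ and, for each residue class modulo $P$, the following data, valid for all $p\ge p_0$ in that class:
\begin{enumerate}
\item an $R\in\Q(u)\cup\{\pm\infty\}$ with $E(p)=R(u)$;
\item either the statement that the supremum is not attained, or a vector $\bs v\in\Q(u)^d$ such that it is attained at $\bs v(u)$. The entries of $\bs v$ that belong to float variables are Laurent polynomials, i.e.\ they lie in $\Q[u,u^{-1}]$.
\end{enumerate}
A function $E$ that satisfies the first condition for some $p_0,P$ is \emph{quasi-rational}.
\end{definition}

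If a problem is split into finitely many cases, then closed forms for the cases yield one for the problem, because any two rational functions compare in a fixed way for large $p$.

\subsubsection*{Encodings of floats.}
Let $x\ne0$ be a float, and choose $r\in\Z$ with $t^r\le|x|<t^{r+1}$. Then $|x|t^{1-r}$ is a float in $[t,t^2)$ and therefore an integer. So there is a unique representation
\begin{equation}\label{eq:code}
x=s\,(H+Lu)\,t^r,\qquad s=\pm1,\quad 1\le H<t,\quad 0\le L<t,
\end{equation}
with integers $r,H,L$. We call $(s,r,H,L)$ the \emph{code} of $x$, and $r$ its \emph{row}. The code of $0$ is $(+1,0,0,0)$.

Conversely, take any number of the form \eqref{eq:code}. If $H$ has $k$ bits, then $Ht+L$ has $p+k$ bits, so the number is a float iff $2^k$ divides $L$. This says that every $1$ of $H$ is at a lower position than every $1$ of $L$.

For a word $w=w_0\cdots w_{p-1}$ whose letters are bit vectors, let $\val(w)=\sum_i2^iw_i$. The code of a tuple in $\F_p^d$ consists of its signs $\bs s$, its rows $\bs r$, and the word $w$ of length $p$ over $\{0,1\}^{2d}$ with $\val(w)=(H_1,L_1,\dots,H_d,L_d)$. For example, at $p=4$ the float $2.75$ has row $0$, $H=2$, $L=12$ and the word
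\[
\begin{bmatrix}0\\0\end{bmatrix}
\begin{bmatrix}1\\0\end{bmatrix}
\begin{bmatrix}0\\1\end{bmatrix}
\begin{bmatrix}0\\1\end{bmatrix}.
\]
A word is \emph{ordered} if, for each $i$, every $1$ on track $H_i$ strictly precedes every $1$ on track $L_i$. We treat the constant $1$ as an extra coordinate $x_0$ with the fixed code $(+1,0,1,0)$. In particular, $r_0=0$.

\subsubsection*{NFA for relations of floats.}
A \emph{block} is a product $\{\bs s\}\times D\times\Lang(\A)$. Here $\bs s$ is a sign vector, $\A$ is a nondeterministic finite automaton (NFA) over $\{0,1\}^{2d}$, and $D\subseteq\Z^d$ is defined by a conjunction of \emph{difference constraints} $r_i-r_j\le c$ with $0\le i,j\le d$ and $c\in\Z$. A family of sets $X_p\subseteq\F_p^d$ is \emph{regular} if there is one finite union of blocks whose members with words of length $p$ are exactly the codes of $X_p$, for large $p$.

A \emph{linear test} on a word $w$ compares $G(\val(w))+a\cdot2^{|w|}+b$ with zero, where $G$ is an integer linear form and $a,b\in\Z$. A language is \emph{elementary} if it consists of the ordered words that pass a finite list of linear tests. A block is elementary if its language is.

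\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Suppose that $|b|$ and the sum of the absolute coefficients of $G$ are at most $C$, where $C\ge1$. Then the linear test is recognised by a deterministic automaton with $\BigO(C)$ states.
\item The set of all codes is a finite disjoint union of elementary blocks. Regular families are effectively closed under Boolean operations and projections.
\end{enumerate}
\end{lemma}

\section{Translating Floating-Point DNN into NFA}
\label{sec:translation}

We first describe a floating-point computation by a formula, and then turn formulas into blocks. The key to the first step is that a rounded weight has the form $c+\delta u$, with $\delta$ from a finite set that does not depend on $p$. Multiplication by it is therefore described by terms.

\begin{lemma}\label{lem:trace}
\begin{enumerate}
\item For each term $\tau$ there is a quantifier-free formula with four additional float variables which, for every value of $\tau$, has exactly one solution. One of these variables takes the value $\RN(\tau)$.
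\item For each program $N$ there is a quantifier-free formula $\psi_N(\bs x,\bs f)$ over float variables which, for every $\bs x\in\F_p^m$, has exactly one solution $\bs f$. This solution contains $N_p(\bs x)$. The formula is a disjunction of formulas of length polynomial in $\|N\|$.
\end{enumerate}
\end{lemma}

Real quantifiers can be removed with test points in the manner of Ferrante and Rackoff \cite{FR}. Since there are infinitely many floats, one has to check that the set of possible breakpoints is closed.

\begin{lemma}\label{lem:real}
Let $\varphi(x,\bs z)$ have only float quantifiers, and let $x$ be a real variable. One can compute a finite set $T$ of terms $b(\bs z,\bs f)$ such that the following holds for large $p$ and all $\bs z$. The set
\[
S(\bs z)=\{b(\bs z,\bs f)\mid b\in T,\ \bs f \text{ a tuple of floats}\}
\]
is closed and contains $\F_p$, and the truth value of $\varphi(\cdot,\bs z)$ is constant on each component of $\R\setminus S(\bs z)$.
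\end{lemma}

These components are bounded open intervals with endpoints in $S(\bs z)$. The finitely many \emph{midpoint terms} $\frac12\big(b(\bs z,\bs f)+b'(\bs z,\bs f{}')\big)$, with $b,b'\in T$ and fresh float variables $\bs f,\bs f{}'$, thus reach every point of $S(\bs z)$ and a point in every component. So $\exists x\,\varphi$ can be replaced by a disjunction over the midpoint terms, with $\bs f,\bs f{}'$ quantified existentially. Working from the inside out, we can eliminate all real quantifiers from any formula.

It remains to treat a single comparison. Its sign can be found by Horner's rule in base $t$, and only boundedly many intermediate values have to be distinguished.

\begin{lemma}\label{lem:atom}
Let $\tau$ be a term of length $\sigma$ over $d$ float variables. One can partition the set of codes into finitely many elementary blocks such that $\tau$ has one fixed sign on each block, for all $p>\sigma$. The automata have $2^{\BigO(\sigma^2+d)}$ states, and the constants in the difference constraints are $\BigO(\sigma)$.
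\end{lemma}

\begin{theorem}\label{thm:translation}
Let $\varphi$ be a formula whose free variables are floats.
\begin{enumerate}
\item The family $X_p(\varphi)$ is effectively regular. If $\varphi$ is a sentence, then its truth value is constant on residue classes.
\item If $\varphi$ is quantifier-free, then the blocks can be chosen disjoint and elementary. If it has length $\sigma$, then they have automata with $2^{\BigO(\sigma^2)}$ states and constants $\BigO(\sigma)$, and they are correct for all $p>\sigma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Eliminate the real quantifiers and clear the denominators in all comparisons. For the first claim, use induction on the formula, with Lemma~\ref{lem:atom} for comparisons and Lemma~\ref{lem:basic} for the other cases. For a sentence we have $d=0$, so the alphabet has one letter, and the lengths of the words in a unary regular language form an eventually periodic set. For the second claim, take the common refinement of the partitions for all comparisons in $\varphi$, and keep the blocks on which $\varphi$ is true. The numbers of states multiply. \qed
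\end{proof}

\section{Extracting Closed Forms from NFA}
\label{sec:closed}

Both the worst case and the average case use the following subdivision of the rows. Given finitely many blocks, fix an integer $K\ge1$ larger than the absolute values of all constants in their difference constraints. Sort $r_0,\dots,r_d$ in non-increasing order, breaking ties by index. A \emph{chain} is a non-empty set of row vectors obtained by prescribing this order and, for each gap between neighbours, either prescribing a value below $K$ or letting it range freely over the integers $\ge K$.

Finitely many chains partition $\Z^d$. Each of the difference constraints has a constant truth value on each chain. We may therefore assume that the row set of every block is a chain. Since $r_0=0$, a row vector in a chain is determined by its \emph{free gaps} $\gamma_1,\dots,\gamma_l\ge K$, which we list from the top down.

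\subsection{The Worst Case}

A linear objective is maximised at a vertex of the convex hull. The next lemma shows that, although an NFA may accept exponentially many words of length $p$, only boundedly many of them give vertices.

\begin{lemma}\label{lem:vertex}
Let $\A$ be an NFA with $n$ states over an alphabet of bit vectors, and let $p\ge2n^2$. Let $w$ be an accepted word of length $p$ such that $\val(w)$ is a vertex of the convex hull of $\{\val(w')\mid w'\in\Lang(\A),\ |w'|=p\}$. Then
\[
w=\lambda\,\pi^j\rho\qquad\text{with}\qquad |\pi|\ge1,\quad |\lambda\pi|\le n^2,\quad |\rho|\le n^2 .
\]
\end{lemma}

\begin{proof}
Let $q_0,\dots,q_p$ be an accepting run. Two of the $n^2+1$ pairs $(q_i,q_{p-n^2+i})$, $0\le i\le n^2$, coincide, say for $i<i'$. Put $\ell=i'-i$. This gives a factorisation
\[
w=\lambda\,\pi\,v\,\pi'\rho',\qquad |\lambda|=i,\quad|\pi|=|\pi'|=\ell,\quad|\rho'|=n^2-i',
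\]
in which the run makes a loop on $\pi$ and a loop on $\pi'$. Deleting one loop and doubling the other gives two accepted words of length $p$, namely $w^-=\lambda v\pi'\pi'\rho'$ and $w^+=\lambda\pi\pi v\rho'$. With $\Delta=\val(\pi v)-\val(v\pi')$, we have
\[
\val(w)-\val(w^-)=2^{i}\Delta,\qquad \val(w^+)-\val(w)=2^{i+\ell}\Delta .
\]
If $\Delta\ne0$, then $\val(w)$ lies strictly between $\val(w^-)$ and $\val(w^+)$, so it is not a vertex. Hence $\Delta=0$, that is, $\pi v=v\pi'$. The word $\pi v\pi'$ therefore has period $\ell$ and equals $\pi^j\pi''$ for a proper prefix $\pi''$ of $\pi$. Take $\rho=\pi''\rho'$. \qed
\end{proof}

We call a triple $(\lambda,\pi,\rho)$ with these length bounds a \emph{pattern}. If $\lambda\pi^j\rho$ has length $p$, then summing a geometric series gives
\begin{equation}\label{eq:pattern}
\val(\lambda\pi^j\rho)=\Big(\val(\lambda)-\frac{2^{|\lambda|}\val(\pi)}{2^{|\pi|}-1}\Big)
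+\frac{t}{2^{|\rho|}}\Big(\frac{\val(\pi)}{2^{|\pi|}-1}+\val(\rho)\Big).
\end{equation}
This is an affine function of $t$. Its coefficients depend only on the pattern and can be written over a common denominator with $\BigO(n^2)$ bits.

\begin{proposition}\label{prop:float}
Every problem whose free variables are floats has a computable closed form.

If its formula is quantifier-free and the problem has length $\sigma$, then the degrees in the closed form are $\BigO(\sigma^2)$, and the threshold and the bit lengths of the coefficients are $2^{\BigO(\sigma^2)}$. If moreover $\beta$ is an integer constant, then the finite values are Laurent polynomials.
\end{proposition}

\begin{proof}
Represent $X_p=X_p(\varphi)$ by blocks whose row sets are chains and whose automata have at most $n$ states. Let $p$ be large. A \emph{candidate} is a block together with a pattern. It is \emph{active} at $p$ if the pattern yields an accepted word of length $p$. In that case let $Y_p\subseteq X_p$ be the set of points whose code has this word, the signs of the block, and any row vector in its chain. There are finitely many candidates, independently of $p$.

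\emph{Step 1: candidates suffice.}
Take $\bs x\in X_p$ and a block containing its code. For fixed signs and rows, the decoding \eqref{eq:code} is linear in $\val(w)$. By Lemma~\ref{lem:vertex}, $\bs x$ is thus a convex combination of points from the sets $Y_p$ of active candidates. The terms $\alpha,\beta$ are affine and $\beta$ is positive at all these points. So at one of them the ratio $\alpha/\beta$ is at least as large as at $\bs x$. Hence $E(p)$ is the largest of the suprema over the sets $Y_p$, and it is attained on $X_p$ iff it is attained on one of them. If no candidate is active, then $X_p$ is empty and $E(p)=-\infty$.

\emph{Step 2: one candidate.}
By \eqref{eq:code} and \eqref{eq:pattern}, the points of $Y_p$ have coordinates $x_i=Q_i(u)\,t^{r_i}$ for fixed Laurent polynomials $Q_i$, with $Q_0=1$. The free gaps cut the sorted indices $0,\dots,d$ into groups, which we number $0,\dots,l$ from the top. Put
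\[
\theta_h=u^{(\gamma_1-K)+\dots+(\gamma_h-K)}\quad(0\le h\le l),\qquad \theta_{l+1}=0,
\]
so that $1=\theta_0\ge\dots\ge\theta_l>0$. Let $r^*$ be the largest row. For $i$ in group $h$ we have $t^{r_i}=t^{r^*}\theta_hu^{k_i}$, where $k_i\in\{0,\dots,dK\}$ depends only on the chain. Write $\alpha=\sum_{i=0}^dc_ix_i$, and let $A_h\in\Q(u)$ be the sum of $c_iQ_iu^{k_i}$ over all $i$ in the groups $0,\dots,h$. Define $B_h$ from $\beta$ in the same way. Summation by parts gives
\begin{equation}\label{eq:abel}
t^{-r^*}\big(\alpha(\bs x),\beta(\bs x)\big)=\sum_{h=0}^l(\theta_h-\theta_{h+1})\,(A_h,B_h).
\end{equation}
All weights in this sum are non-negative and the last one is positive.

Let $\bs v(u)\in Y_p$ be the point whose free gaps all equal $K$. Its coordinates are fixed Laurent polynomials. At this point \eqref{eq:abel} equals $(A_l,B_l)$, so $B_l>0$. For $h<l$, let $\gamma_{h+1}\to\infty$ and keep the other free gaps at $K$. Then \eqref{eq:abel} tends to $(A_h,B_h)$, so $B_h\ge0$.

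If $B_h=0<A_h$ for some $h$, this limit shows that the supremum over $Y_p$ is infinite. Otherwise let
\[
R=\max\{A_h/B_h\mid B_h>0\}.
\]
The same limits show that the supremum is at least $R$. Since $A_h-RB_h\le0$ for every $h$, \eqref{eq:abel} shows that it is at most $R$. If it is attained, then $A_l=RB_l$ because the last weight is positive. So it is attained iff $A_l=RB_l$, and then it is attained at $\bs v(u)$.

\emph{Step 3: dependence on $p$.}
All signs and comparisons in Steps~1 and~2 concern finitely many fixed rational functions, so their outcomes are constant for large $p$. Whether $\lambda\pi^j\rho$ is accepted depends only on the $j$-th power of the Boolean transition matrix of $\pi$. The powers of an $n\times n$ Boolean matrix are periodic from the exponent $(n-1)^2+1$ on \cite{Schwarz}. So the set of active candidates is a periodic function of $p$ for $p\ge n^4+2n^2$. This gives a closed form, and every step is effective.

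\emph{Step 4: bounds.}
In the quantifier-free case, Thm.~\ref{thm:translation} gives $n=2^{\BigO(\sigma^2)}$ and $d,K=\BigO(\sigma)$. The $A_h$, the $B_h$ and the entries of $\bs v$ are Laurent polynomials with exponents $\BigO(\sigma^2)$ in absolute value. Over a common denominator, their coefficients have $\BigO(n^2+\sigma)$ bits. Hence all signs and comparisons are constant from some $p=\BigO(n^2+\sigma)$ on. If $\beta$ is constant, then each $B_h$ is zero or a monomial. \qed
\end{proof}

\begin{theorem}\label{thm:worst}
Every problem has a computable closed form. In particular, its value is quasi-rational.
\end{theorem}

\begin{proof}
We use induction on the number of free real variables, starting from Prop.~\ref{prop:float}. Let $x$ be a free real variable and let $\bs z$ be the other free variables. Eliminate the real quantifiers of $\varphi$ and take $S(\bs z)$ from Lemma~\ref{lem:real}. Let $\varphi^{\mathrm c}(x,\bs z)$ be a formula saying that $\beta>0$ and that $x$ is in the closure of $\{x'\mid\varphi(x',\bs z)\}$.

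Substituting the midpoint terms for $x$ in $(\varphi,\alpha,\beta)$ gives finitely many problems with fewer free real variables. Let $E^\circ$ be the maximum of their values. Define $E^{\mathrm c}$ from $(\varphi^{\mathrm c},\alpha,\beta)$ with the same midpoint terms. Both have closed forms by induction, and $E^\circ\le E^{\mathrm c}\le E$ by continuity of $\alpha/\beta$.

Consider a solution $(x,\bs z)$ of $\varphi$. If $x\in S(\bs z)$, then $x$ is the value of a midpoint term. Otherwise $x$ lies in a component $I$ of the complement, and $\varphi$ holds throughout $I$. On $I$, the ratio $\alpha/\beta$ is constant or strictly monotone. If it is constant, the midpoint of $I$ is as good as $x$. If it is strictly monotone, then $x$ is not a maximiser, and the ratio increases towards an endpoint $b\in S(\bs z)$. There are two cases.
\begin{itemize}
\item If $\beta(b,\bs z)>0$, then $(b,\bs z)$ satisfies $\varphi^{\mathrm c}$ and has a larger ratio.
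\item If $\beta(b,\bs z)=0$, then $\alpha(b,\bs z)\ne0$, since the ratio is not constant. Hence $E=\infty$.
\end{itemize}
It follows that $E=E^{\mathrm c}$ unless $E=\infty$. It also follows that $E$ is attained iff $E=E^\circ$ and $E^\circ$ is attained.

If $E^{\mathrm c}=\infty$, then $E=\infty$. If $E^{\mathrm c}=-\infty$, then $\varphi$ has no solution and $E=-\infty$. On a residue class with $E^{\mathrm c}=R\in\Q(u)$, we have $E=R$ if the sentence $\forall x,\bs z\,(\varphi\to\alpha\le R\beta)$ is true, and $E=\infty$ otherwise. By Thm.~\ref{thm:translation}, its truth value is constant on finer residue classes. Comparing $E$ with $E^\circ$ then settles attainment. A maximiser for $E^\circ$ gives one for $E$ by evaluating the midpoint term. \qed
\end{proof}

\subsection{The Average Case}

For averages we sum over the accepted words. For arbitrary regular languages such sums can grow like the Fibonacci numbers. For elementary languages only powers of two occur.

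\begin{lemma}\label{lem:moment}
Let $\Lang$ be an elementary language and let $\mu$ be a monomial. On residue classes, $\sum_{w\in\Lang,\,|w|=p}\mu(\val(w))$ is a computable polynomial in $p$ and $2^p$ with rational coefficients.
\end{lemma}

\begin{theorem}\label{thm:average}
Let $N$ be a program and let $Z$ be uniformly distributed on a full-dimensional rational polytope in $\R^m$. Let $g$ be a polynomial over $\Q(u)$ and let $\chi$ be a quantifier-free formula, both evaluated at $\big(Z,\,N(Z),\,N_p(\RN(Z))\big)$. On residue classes,
\[
\mathbb{E}\,[\,g\cdot\mathbf 1_\chi\,]=\sum_{j=0}^{J}R_j(u)\,p^j
\]
for a computable $J$ and computable $R_0,\dots,R_J\in\Q(u)$.
\end{theorem}

\begin{proof}
Since $4g=(g+1)^2-(g-1)^2$, we may assume $g\ge0$. The expectation is finite because $N$ and $N_p$ are bounded on bounded sets. Split the polytope according to the branches taken by the exact computation. On each part, $N(Z)$ is an affine function of $Z$. By Lemma~\ref{lem:trace}, there is a quantifier-free formula $\psi(Z,\bs f)$ that has exactly one solution $\bs f\in\F_p^d$ for each $Z$, and this solution contains $N_p(\RN(Z))$. Up to the rational volume of the polytope, the expectation is therefore
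\[
\sum_{\bs f\in\F_p^d}I(\bs f),\qquad I(\bs f)=\int g\cdot\mathbf 1_{\psi\wedge\chi}\,dZ\ \ge0,
\]
where the integral is over the polytope.

The integrand is piecewise polynomial over $\Q(u)$, with finitely many pieces given by quantifier-free formulas. Integrating out one coordinate preserves this property for large $p$. Indeed, solve all comparisons containing this coordinate for it, including those that define the polytope. Distinguish cases according to the order of the resulting terms and the truth values of the other comparisons. In each case the integral is a sum of differences of polynomial antiderivatives, evaluated at these terms. So $I$ is piecewise polynomial. By Thm.~\ref{thm:translation}, it suffices to sum one polynomial over one elementary block whose row set is a chain. We know that the summands are non-negative and that the sum is finite.

On the chain, each $t^{r_i}$ is a Laurent monomial in $t,t^{\gamma_1},\dots,t^{\gamma_l}$. Substitute \eqref{eq:code} into the polynomial and sum over the words first. By Lemma~\ref{lem:moment}, on residue classes this gives a finite sum
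\[
W(\bs\gamma)=\sum_{\bs e\in\Z^l}C_{\bs e}\;t^{e_1\gamma_1+\dots+e_l\gamma_l},\qquad C_{\bs e}\in\Q(u)[p].
\]
Fix $p$. As $W$ is summable, it tends to zero when one $\gamma_h$ tends to infinity and the others have any fixed values. So the coefficient of every non-negative power of $t^{\gamma_h}$ vanishes for all values of the other gaps. Distinct monomials are linearly independent on this infinite grid. Hence $C_{\bs e}$ vanishes at $p$ unless all $e_h$ are negative. Summing the geometric series gives
\[
\sum_{\bs\gamma}W(\bs\gamma)=\sum_{e_1,\dots,e_l<0}C_{\bs e}\prod_{h=1}^l\frac{u^{|e_h|K}}{1-u^{|e_h|}},
\]
which has the required form. \qed
\end{proof}

\section{Use Cases: Analysing DNN Using Closed Forms}
\label{sec:use}

\subsubsection*{Forward error.}
Let $N$ be a program, and let $\varphi_{\mathrm{in}}$ be a conjunction of linear inequalities with rational coefficients. With $\bs x$ ranging over the float solutions of $\varphi_{\mathrm{in}}$, the absolute and relative errors are
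\[
E_{\mathrm{abs}}(p)=\sup_{\bs x}\|N_p(\bs x)-N(\bs x)\|_\infty,\qquad
E_{\mathrm{rel}}(p)=\sup_{N(\bs x)\ne0}\frac{\|N_p(\bs x)-N(\bs x)\|_\infty}{\|N(\bs x)\|_\infty}.
\]

\begin{theorem}\label{thm:forward}
Both errors have computable closed forms, and the finite values of $E_{\mathrm{abs}}$ are Laurent polynomials. If $N$ and $\varphi_{\mathrm{in}}$ have total size $\sigma$, then the degrees are polynomial in $\sigma$, and the threshold and the bit lengths of the coefficients are at most $2^{\mathrm{poly}(\sigma)}$.
\end{theorem}

\begin{proof}
Distinguish cases according to the disjunct of $\psi_N$, the branches taken by the exact computation, and the coordinates and signs that realise the norms. In each case, every exact intermediate value is an affine function of $\bs x$ with rational coefficients of polynomial bit length. Keep the auxiliary variables of $\psi_N$ free and clear denominators. Each case is then a quantifier-free problem over floats of polynomial length, with constant $\beta$ for $E_{\mathrm{abs}}$. Apply Prop.~\ref{prop:float}. Combining the cases needs only pairwise comparisons of their values, so it preserves the bounds. \qed
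\end{proof}

Consequently, on each residue class a finite non-zero worst-case error is
\[
C\,u^k\,\big(1+\BigO(u)\big)\qquad\text{with computable } C\in\Q \text{ and } k\in\Z .
\]
Optimal error bounds for these programs never involve irrational constants, fractional powers of $u$ or logarithms.

The same proof applies to double-word addition and the other accumulation networks of \cite{ZA}. An input condition $x_1=\RN(x_1+x_2)$ is expressible by Lemma~\ref{lem:trace}, and the difference between the exact sums of the outputs and of the inputs is a term.

\subsubsection*{Backward error, robustness and calibration.}
The following quantities involve real variables or alternating quantifiers.
\begin{itemize}
\item The \emph{backward error} is the supremum of $\eta(\bs x)/\|\bs x\|_\infty$ over the non-zero float solutions of $\varphi_{\mathrm{in}}$, where $\eta(\bs x)=\inf\{\|\bs x{}'-\bs x\|_\infty\mid \bs x{}'\in\R^m,\ N(\bs x{}')=N_p(\bs x)\}$.
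\item The \emph{robustness radius} at $\bs a\in\Q^m$ for a class $i$ is the infimum of $\|\bs x-\bs a\|_1$ over all $\bs x\in\R^m$ for which output $i$ of $N_p(\RN(\bs x))$ is not strictly the largest.
\item The \emph{calibrated error} of a DNN is the infimum of the worst-case absolute deviation from $N$ when the biases in $N_p$ may be replaced by arbitrary floats.
\end{itemize}

\begin{corollary}
These three quantities are computably quasi-rational.
\end{corollary}

\begin{proof}
The graphs of $N$, $N_p$, $\RN$ and the norms are definable, and so are infima and upper bounds of definable sets. For the backward error, maximise $e/b$ subject to $e=\eta(\bs x)$ and $b=\|\bs x\|_\infty>0$. The precisions at which some $\eta(\bs x)$ is infinite are described by a sentence. For the radius, maximise $-e$ subject to $e=\|\bs x-\bs a\|_1$ and misclassification of $\bs x$. For calibration, treat the biases as additional inputs, and maximise $-e$ over $e$ and the biases, subject to the deviation being at most $e$ for all admissible $\bs x$. Now apply Thms.~\ref{thm:translation} and~\ref{thm:worst}. \qed
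\end{proof}

\subsubsection*{Statistics of the error.}
Thm.~\ref{thm:average} gives exact formulas for the mean and the variance of each output error. It also gives them for the probability that this error exceeds $cu$, for $c\in\Q$, and for the probability that rounding changes the predicted class.

The powers of $p$ in that theorem cannot be dropped. Let $Z$ be uniform on $[1,\frac32]$. A program computes $z=\RN(Z)-1$ and $3z$ without error. Since $\RN(\frac13)=\frac13\big(1+(-1)^p\frac u2\big)$, one fused multiply-add yields $\RN(\frac13)\cdot3z-z=\pm uz/2$, and hence $uz$. The program can then test whether $z-\RN(z-uz)=uz$, where the outer subtraction is exact. The test succeeds iff $z\in\{0,2u,4u,8u,\dots,\frac12\}$, which has probability $4(p-1)u$.

\subsubsection*{Limits.}
The residue classes and the linearity of the operations are both needed. The third item below is a consequence of an observation by Jeannerod and Rump \cite{JR}, which we reprove.

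\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item There are programs of size $\BigO(k)$ whose absolute error needs $3^{k-1}$ different formulas.
\item The function $\sup\{x\in\F_p\mid\RN(x\cdot x)\le2\}$ is not quasi-rational.
\item The worst-case relative error of $\RN(x\cdot y)$ over non-zero floats $x,y$ is quasi-rational iff there are only finitely many Fermat primes.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Take the constant $c=3^{-k}$, and let $h$ be the power of two with $h\le c<2h$. The error is $2uh$ times the distance from $2^{p-1}/(3^kh)$ to the nearest integer. Since $2$ is a primitive root modulo $3^k$, this distance takes each of $3^{k-1}$ values infinitely often.

(2) The function tends to $\sqrt2$, but a finite limit of an element of $\Q(u)$ at $u=0$ is rational.

(3) Let $h$ be a power of two with $h\le\tau<2h$. The error of rounding $\tau$ is at most $\min(uh,\tau-h)$. So the relative error is at most $u/(1+u)$, with equality iff $\tau=(1+u)h$. This number is a product of two floats iff $2^p+1$ is a product of two integers below $2^p$, i.e.\ iff $2^p+1$ is composite. Up to scaling there are finitely many pairs $x,y$. Hence the worst case equals $u/(1+u)$ exactly when $2^p+1$ is composite. This holds whenever $p$ is not a power of two, and so infinitely often in every residue class. The only possible formula on any class is therefore $u/(1+u)$, and it is eventually correct iff $2^p+1$ is prime only finitely often. \qed
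\end{proof}

\section{Discussion and Outlook}
\label{sec:outlook}

An automaton can represent the behaviour of a network at all large precisions at once. We used this representation to show that worst-case errors are quasi-rational (Thm.~\ref{thm:worst}) and that average errors have the same form up to powers of $p$ (Thm.~\ref{thm:average}). For programs with linear operations, the search for matching upper and lower error bounds thus always has an exact answer.

The algorithms have not been implemented, and the threshold in Thm.~\ref{thm:forward} is exponential. For a large network it may lie far beyond the precisions in use, although \eqref{eq:third} shows that the true threshold can be small. Short kernels such as double-word addition are the natural first targets for an implementation.

Three questions remain open. The first is whether similar formulas exist when the smallest and largest exponent are independent parameters besides $p$. The second is the complexity of computing only the leading term $Cu^k$. The third concerns products of variables: Prop.~\ref{prop:limits} obstructs exact formulas, but leading terms may still be computable for useful classes of programs that contain such products.

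\appendix
\section{Proofs}
\label{sec:proofs}

\subsubsection*{Equation~\eqref{eq:third}.}
By symmetry and scaling, assume that the exact result $y=x/3$ lies in $[t/2,t)$. Then $x$ is a float above $t$ and hence an even integer, so $y\in\frac23\Z$. The product before rounding is $y+(-1)^pyu/2$, where $\frac14\le yu/2<\frac12$. The floats in $[t/2,t]$ are the integers.

If $y$ is an integer, the result is $y$. (For $y=t/2$ and odd $p$ this uses the rule for ties.) Otherwise the result is $\lceil y\rceil$ for even $p$ and $\lfloor y\rfloor$ for odd $p$. So the error is $0$, $\frac13$ or $\frac23$. As $y$ varies by less than a factor of two, the worst case is the least $y$ with error $\frac23$. This is $t/2+\frac23$ for odd $p$ and $t/2+\frac43$ for even $p$. The corresponding inputs $3t/2+2$ and $3t/2+4$ are floats for $p\ge3$. Dividing $\frac23$ by $y$, and scaling the inputs by $u/2$, gives the claim. \qed

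\subsubsection*{Lemma~\ref{lem:basic}.}
(1) This is the usual carry automaton \cite{WB}. It stores a carry $\kappa$, initially $b$, and a flag, initially unset. On a letter $e$ it sets the flag if $\kappa+G(e)$ is odd, and replaces $\kappa$ by $\lfloor(\kappa+G(e))/2\rfloor$. The carry stays in $[-C,C]$. After reading $w$ we have
\[
b+G(\val(w))=\kappa\cdot2^{|w|}+\varepsilon,\qquad 0\le\varepsilon<2^{|w|},
\]
and the flag is set iff $\varepsilon\ne0$. The tested number is $(\kappa+a)2^{|w|}+\varepsilon$, so its sign is determined by the state.

(2) A triple $(\bs s,\bs r,w)$ is a code iff $w$ is ordered and, for each $i$, either $H_i\ge1$, or $H_i+L_i=0$, $r_i=0$ and $s_i=+1$. Fixing the signs and these alternatives gives disjoint elementary blocks with $2^{\BigO(d)}$ states. The intersection of two blocks is empty or a block. The complement of a block is a finite union of blocks, since the negation of a difference constraint over $\Z$ is again one. This gives the Boolean operations, with complements taken inside the set of codes.

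A block is a product, so it can be projected factor by factor. In the automaton, delete the two tracks of the coordinate. In the difference constraints, eliminate its row by requiring each lower bound on it to be at most each upper bound. This is exact over $\Z$ because all these bounds are integers. \qed

\subsection{Translating Floating-Point DNN into NFA}

\subsubsection*{Lemma~\ref{lem:trace}.}
(1) Let $h=M2^e$ be a positive float with $M$ odd. Then $(1-u)h$ is a float iff $(t-1)M<t$, i.e.\ iff $h$ is a power of two. Use float variables $z,h,h',k$. The formula says that either $\tau=z=h=h'=k=0$, or
\[
h>0,\qquad h'=(1-u)h,\qquad h\le|\tau|<2h,\qquad h\le|z|\le2h,
\]
and
\[
\big(|z-\tau|<uh\ \wedge\ k=0\big)\ \vee\ \big(|z-\tau|=uh\ \wedge\ k=|z|+h\big).
\]
Absolute values abbreviate case distinctions. For $\tau\ne0$, the first line determines $h$ and $h'$ and makes $z$ a multiple of $2uh$. The second line makes it a nearest such multiple. The floats in $[2h,4h]$ are the multiples of $4uh$, and $h$ is itself a multiple of $4uh$ since $p\ge2$. So $|z|+h$ is a float iff $z$ is an even multiple of $2uh$. Thus there is exactly one solution, and it has $z=\RN(\tau)$.

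(2) Let $c\ne0$ be a constant of $N$. Let $h$ be the power of two with $h\le|c|<2h$, and write $c/h=a/b$ with integers $a$ and $b>0$. We have $\RN(c)=2uhM$ for an integer $M$, and $|\RN(c)-c|\le uh$. Hence
\[
\RN(c)=c+\delta u,\qquad \delta=hj/b,\qquad j=2Mb-ta\in\{-b,\dots,b\}.
\]
So $\delta$ belongs to a finite set that does not depend on $p$, and its bit length is linear in that of $c$. For $c=0$ take $\delta=0$.

The formula $\psi_N$ has one disjunct for each choice of $\delta$ for all constants, and all disjuncts use the same variables. A disjunct states $\RN(c)=c+\delta u$ for each constant. It states $z=\RN(c)$ or $z=\RN((c+\delta u)x+y)$ for each arithmetic assignment, using part (1). Conditional assignments are expressed directly. For each $p$ exactly one choice is correct, and all variables are then determined in the order of the assignments. \qed

\subsubsection*{Lemma~\ref{lem:real}.}
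Bring $\varphi$ into prenex form, with bound float variables $\bs f$. For large $p$, every comparison in which $x$ has a non-zero coefficient is equivalent to a comparison of $x$ with a term $b(\bs z,\bs f)$. Let $T$ consist of these terms and one fresh float variable. Then $S(\bs z)\supseteq\F_p$. As $x$ moves in a component of the complement of $S(\bs z)$, no comparison changes its truth value, for any value of $\bs f$. So $\varphi$ does not change either.

For closedness, fix $p$ and $\bs z$. The set $S(\bs z)$ is a finite union of translates of sets $\{\sum_ic_if_i\mid f_i\in\F_p\}$ with rational $c_i$. Take a convergent sequence in such a set, and pass to a subsequence in which each $f_i$ either converges or tends to infinity in absolute value. The convergent $f_i$ have limits in $\F_p$.

The sum of $c_if_i$ over the divergent indices is bounded. Each divergent $f_i$ is an integer multiple of a power of two that tends to infinity. So, after multiplication by a common denominator of the $c_i$, this sum is an integer multiple of $2^e$ with $e\to\infty$. It is therefore eventually zero. The limit of the sequence is obtained by replacing the convergent $f_i$ by their limits and the divergent ones by $0$, and so it lies in the set. \qed

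\subsubsection*{Lemma~\ref{lem:atom}.}
Write $\tau=\sum_{j=1}^ka_ju^{d_j}x_{i_j}$ with non-zero integers $a_j$ and $x_0=1$. Put $C=\sum_j|a_j|\le2^\sigma$. For $p>\sigma$ we have $t\ge2C$. Start from the partition of Lemma~\ref{lem:basic}(2), which fixes the signs. By \eqref{eq:code}, the $j$-th summand is
\[
\pm a_jH_{i_j}\,t^{\,r_{i_j}-d_j}\ \pm\ a_jL_{i_j}\,t^{\,r_{i_j}-d_j-1}.
\]
For every two of these $2k$ exponents, fix whether their difference is at most $-2$, equal to $-1$, $0$ or $1$, or at least $2$. This is a case distinction by difference constraints with constants $\BigO(\sigma)$. In each case, collecting equal exponents gives
\[
\tau=\sum_{i=1}^lG_i\,t^{e_i},\qquad e_1>\dots>e_l,\qquad l\le2k .
\]
Here the $G_i$ are fixed integer affine forms in $\val(w)$. Each has absolute coefficients summing to at most $C$, and their values satisfy $\sum_i|G_i|<2Ct$. We also know which differences $e_i-e_{i+1}$ equal $1$.

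Let $V_i=\sum_{h\le i}G_ht^{e_h-e_i}$, which is an integer. Then $\tau t^{-e_l}=V_l$ and, for $i<l$,
\[
|\tau t^{-e_i}-V_i|<2C\,t^{\,1-(e_i-e_{i+1})}.
\]
So $\tau$ has the sign of $V_i$ in each of three situations:
\begin{itemize}
\item $i=l$;
\item $|V_i|\ge2C$;
\item $V_i\ne0$ and $e_i-e_{i+1}\ge2$.
\end{itemize}
In every other situation we have $|V_i|<2C$, and either $V_i=0$ or $e_i-e_{i+1}=1$. In both cases $V_{i+1}=V_it+G_{i+1}$.

This gives a finite decision tree. Starting with $V_1=G_1$, branch on whether $V_i$ is at most $-2C$, at least $2C$, or equal to one of the integers in between. Stop as soon as the sign of $\tau$ is known. When the tree reaches $V_{i+1}$, the value of $V_i$ is a known constant, so each branch is a linear test. A leaf is described by at most $2k$ tests, each with $\BigO(C)$ states by Lemma~\ref{lem:basic}(1). The leaves give disjoint elementary blocks with $2^{\BigO(\sigma^2+d)}$ states. \qed

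\subsection{Extracting Closed Forms from NFA}

\subsubsection*{Lemma~\ref{lem:moment}.}
We use the following fact \cite{CL,Woods}. Let $M$ be an integer matrix and let $\bs b,\bs b{}'$ be integer vectors such that $\{\bs v\mid M\bs v\le T\bs b+\bs b{}'\}$ is bounded for every natural number $T$. Then the number of its integer points is a computable quasi-polynomial in $T$, for all $T$ above a computable bound. That is, it is a polynomial in $T$ on each residue class modulo some period.

Call a sequence $(a_n)$ of rationals \emph{tame} if, for large $n$ in each residue class modulo some period, it is a polynomial in $n$ and $2^n$ with rational coefficients. By partial fractions, this holds iff its generating function is rational and all poles have the form $\zeta2^{-i}$, with $\zeta$ a root of unity and $i\ge0$ an integer. So tame sequences are effectively closed under sums, convolutions and multiplication by $2^{in}$.

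Call a language tame if, for every monomial $\mu$, the sums of $\mu(\val(w))$ over its words of length $n$ form a tame sequence. Finite languages are tame, and so are finite disjoint unions of tame languages. Unambiguous concatenations of tame languages are tame as well: substituting
\[
\val(ww')=\val(w)+2^{|w|}\val(w')
\]
into $\mu$ expresses the required sequence as a finite sum of convolutions of tame sequences.

Now let $\Lang$ be elementary, and let $\A$ be the product of the carry automata for its tests. In an ordered word, mark the at most $d$ positions at which some track $L_i$ has its first $1$. Between marks, being ordered only requires certain tracks to be zero, namely $L_i$ if its first $1$ has not yet occurred, and $H_i$ otherwise. Fix the marked letters, the states of $\A$ before and after them, and the final state. This writes $\Lang$ as a finite disjoint union of unambiguous concatenations. Their factors are single letters and languages $\Lang_{J,q,q'}$, which consist of the words that are zero on a set $J$ of tracks and lead $\A$ from $q$ to $q'$. It remains to show that $\Lang_{J,q,q'}$ is tame.

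Let $w$ have length $n$, and put $T=2^n$ and $\bs v=\val(w)$. A carry automaton with linear form $G$ moves from the carry $\kappa$ to the carry $\kappa'$ on $w$ iff
\[
\kappa'T\le\kappa+G(\bs v)\le(\kappa'+1)T-1 .
\]
An unset flag stays unset iff the left inequality is an equality. Together with $0\le v_i\le T-1$ for all $i$ and $v_i=0$ for $i\in J$, these conditions identify the words of length $n$ in $\Lang_{J,q,q'}$ with the integer points of a polytope as in the fact above.

A monomial $v_{i_1}\cdots v_{i_k}$ is the number of integer tuples $\bs y$ with $0\le y_j\le v_{i_j}-1$. So its sum over these points is again the number of integer points of such a polytope, and hence a quasi-polynomial in $T$ for large $T$. Since $2^n$ is eventually periodic modulo every positive integer, the resulting sequence is tame. \qed

\end{document}
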